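# The Pareto Front of Deterministic Policies Cannot Be Unveiled: Uncomputability with Three Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A central goal of multi-objective reinforcement learning is to recover the Pareto front to a prescribed accuracy. We prove that this is impossible for deterministic memory-based policies, even when the environment is finite and known exactly. For every rational discount factor, no algorithm approximates the front of all three-objective MDPs with returns in the unit cube to within any distance below 1/2. The centre of the cube achieves 1/2, so the bound is tight. The result covers the nadir, and it persists when weakly Pareto optimal answers are accepted. We also construct a single MDP whose front is not computable. In contrast, for a fixed number of objectives, the part of the front with bounded trade-offs can be approximated in polynomial time. This gives an anytime method that converges to the whole front, although no method can know when to stop.

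## 1 Introduction

Sequential decisions are rarely judged by one number. A treatment protocol, for instance, is assessed on efficacy, side effects and cost. Multi-objective reinforcement learning (MORL) aims to present the decision-maker with the Pareto front, which shows the compromises between such criteria that cannot be improved upon.

For stochastic policies in a finite multi-objective Markov decision process (MOMDP), the front consists of faces of a computable polytope. Many applications, however, call for policies that do not randomise. Röpke et al. [21] therefore set out to obtain the front of deterministic memory-based policies in general MOMDPs. Their algorithm, IPRO, queries a Pareto oracle repeatedly. It is meant to stop with finitely many weakly Pareto optimal returns such that every Pareto optimal return is within distance $\tau$ of one of them. For deterministic policies, its oracles are heuristic.

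Can any method provide this guarantee? Discounting suggests so, because truncating the horizon approximates every achievable return as closely as desired. We show that the answer is nevertheless no.

**Contributions.** We prove that with three objectives, no algorithm improves on the trivial worst-case error for the Pareto front or its nadir (Theorem 4.2). For the nadir, this is a jump from polynomial time with two objectives to uncomputability with three. Already with two objectives, it is undecidable whether an action begins some Pareto optimal policy (Corollary 4.3). One fixed MOMDP has a front that cannot be computed to arbitrary precision (Theorem 4.4). Finally, we show that a guarantee in distance is recovered when trade-offs are bounded, and that approximating the whole front is exactly as hard as the halting problem (Section 5).

## 2 Related work

Fronts of stochastic policies can be handled by linear programming and polytope traversal [4, 12]. For deterministic policies, White [23] gave a set-valued dynamic program. The published lower bounds that we know for this class are complexity-theoretic, such as NP-hardness of meeting given thresholds [4, 6, 10]. Rounding methods give efficient approximations [14, 15, 16]. Their guarantees are one-sided, as in [19]: each achievable return is almost dominated by an output. This does not say where the front lies. Distance-based measures such as the coverage error [22] and the error in [21] do, and so does the nadir, whose difficulty beyond two objectives is a classical topic [9].

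Exact threshold problems are undecidable in richer models, including partially observable MDPs [13] and multi-objective stochastic games with deterministic strategies [5]. For discounted sums, even basic exact questions lead to open problems [2]. Our result differs in that it concerns constant-error approximation in a discounted, fully observable model with one agent.

Several ideas in the proof have antecedents. Miller [17] simulates counters in timed automata with irrational constants, and Doyen [7] avoids equality tests in parametric timed automata. Letting one system guess an error in a computation described by another is standard in undecidability proofs for inclusion [1]. Undecidable properties of fractals were studied by Dube [8], and non-computable Julia sets by Braverman and Yampolsky [3]. The additional difficulty here is that two policies cannot read each other's actions. They interact only through a comparison of expected returns.

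## 3 Preliminaries

**Pareto dominance.** For $u,v\in\mathbb R^d$, write $u\succeq v$ if $u_j\ge v_j$ for all $j$. If also $u\neq v$, then $u$ *dominates* $v$. If $u_j>v_j$ for all $j$, then $u$ *strictly dominates* $v$. Distances are measured in the $L^\infty$ norm.

**Achievement scalarising functions.** For $0<\rho\le1$, let
$$g_\rho(z)=\min_j z_j+\rho\sum_j z_j .$$
The augmented Chebyshev function with unit weights and referent $r$ is $v\mapsto g_\rho(v-r)$.

**Problem setup.** A MOMDP has finitely many states and actions, an initial state, rational transition probabilities, rewards in $\mathbb Q^d$ and one rational discount factor $\gamma\in(0,1)$. Action sets may depend on the state, which can be avoided by duplicating actions. A MOMDP is *normalised* if its rewards lie in $[0,1-\gamma]^d$, so that its returns lie in $[0,1]^d$.

A policy maps histories to actions. Let $\mathcal K$ be the set of expected discounted returns of all policies. It is compact, being a continuous image of a product of finite sets. The *Pareto front* $\mathcal V^*$ consists of the points of $\mathcal K$ that no point of $\mathcal K$ dominates. The *weak front* $\mathcal V^{w}\supseteq\mathcal V^*$ is defined likewise with strict dominance. By compactness, every $v\in\mathcal K$ has some $u\in\mathcal V^*$ with $u\succeq v$. The *nadir* is the coordinatewise infimum of $\mathcal V^*$.

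**Definition 3.1.** A finite set $\mathcal V\subset\mathbb Q^d$ is a *$\tau$-representation* if

1. every point of $\mathcal V^*$ is within $\tau$ of a point of $\mathcal V$, and
2. every point of $\mathcal V$ is within $\tau$ of a point of $\mathcal V^{w}$.

The first condition defines a $\tau$-Pareto front in [21]. The second relaxes IPRO's requirement that outputs be weakly Pareto optimal. Without it, a grid on the cube would qualify. Any finite rational set within Hausdorff distance $\tau$ of either front is a $\tau$-representation. No policies have to be produced.

## 4 Uncomputability of the Pareto front

We describe the construction and then state its consequences. Appendices A and B contain the complete proofs.

### 4.1 Construction overview

**Computing with a rotation.** Let a point move around a circle by a fixed irrational angle at each step. A *rotation automaton* is a finite automaton with clocks. Resetting a clock marks the current position of the point. At each step, the automaton receives one bit per clock, telling it on which side of the mark the point lies. Although these readings never involve an equality, they suffice to simulate a counter machine.

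**Proposing a run.** The agent first chooses between two components. In the *proposer*, it announces the readings and thereby drives the automaton. Each announcement earns a digit, so the return is a number $x$ that encodes the run. The proposer itself does not check the announcements.

**Challenging a run.** In the *challenger*, the agent can earn the same digits and may dispute one reading. A coin flip leads either to a branch that continues with the digits or to a timer, and both branches contribute to the expected return. Their weights decay at rates whose logarithms have an irrational ratio. The relative size of the two weights realises the rotation. A false reading allows the challenger to reproduce $x$ and earn a positive bonus.

**Protecting truthful runs.** The challenger could also abuse the timer to pay for changing a digit. We prevent this by offering several digits for each announcement, with all positive differences between digits distinct. Each clock can then compromise at most one digit per step, and a safe digit always remains.

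A third objective equals 0 in the proposer and 1 in the challenger. It turns the survival of one proposer return into a change of size one in the front.

**Proposition 4.1.** *Given a rotation automaton and a rational $\gamma\in(0,1)$, one can compute a normalised three-objective MOMDP with discount factor $\gamma$ that has the following properties, for a suitable irrational angle. Every policy entering the challenger has third return 1. Every policy entering the proposer has third return 0 and describes a run of the automaton. Moreover:*

1. *If this run contains a false reading or rejects, the return is strictly dominated.*
2. *If this run is infinite, the return is dominated.*
3. *Every truthful accepting run is described by a Pareto optimal policy.*

### 4.2 Lower bounding the error

The set $\{(1/2,1/2,1/2)\}$ is a $1/2$-representation for every normalised three-objective MOMDP. Our main theorem says that no algorithm has a better guarantee.

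**Theorem 4.2.** *Fix a rational $\gamma\in(0,1)$ and any $\tau<1/2$. No algorithm computes a $\tau$-representation for every normalised three-objective MOMDP with discount factor $\gamma$. Likewise, no algorithm computes the nadir of every such MOMDP to within $\tau$.*

*Proof sketch.* If the simulated machine accepts, some Pareto optimal return has third coordinate 0. If it rejects, every weakly Pareto optimal return has third coordinate 1. An approximation with error below $1/2$ would separate accepting from rejecting machines, which no terminating algorithm can do. ∎

The theorem also holds for finite-memory deterministic policies, for deterministic Markov policies, and against randomised algorithms (Remark B.4). It therefore applies to learning algorithms, since a known model can be simulated.

For the nadir, three objectives are necessary. With two, the nadir is determined by the two lexicographic optima [9]. Each is found in polynomial time by solving the MDP for one objective, retaining its optimal actions, and solving for the other. Other questions are undecidable already in this case.

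**Corollary 4.3.** *For every rational $\gamma\in(0,1)$, it is undecidable whether a given action in a two-objective MOMDP with discount factor $\gamma$ is the first action of some Pareto optimal policy.*

### 4.3 A single uncomputable front

Theorem 4.2 leaves open whether each environment admits its own tailored algorithm. This is also false.

**Theorem 4.4.** *For every rational $\gamma\in(0,1)$, there is a normalised three-objective MOMDP with discount factor $\gamma$ for which no algorithm maps each rational $\tau>0$ to a $\tau$-representation.*

*Proof sketch.* We simulate a universal machine and let the proposer choose its input. Different inputs occupy different, computably separated ranges of $x$. A sufficiently fine representation reveals whether the machine accepts or rejects in each range. ∎

### 4.4 Consequences for IPRO

Theorems 4.1 and 4.2 of [21] state IPRO's guarantees in terms of distance. By our results, no terminating implementation provides them for deterministic memory-based policies in general, however the oracles and referents are chosen.

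The argument in [21] places each undiscovered solution below an upper bound that is close to a discovered solution. This supports approximate dominance, which is weaker than closeness. For example, suppose the only returns are $(1,0)$, $(0,1)$ and $(\tau/2,1/2)$, with $0<\tau<1/2$. An approximate Pareto oracle at the referent $(0,0)$ looks for a return $v\succeq(\tau,\tau)$ and correctly fails. The third point is missed, although it lies at distance at least $1/2$ from the others. Our Theorem 4.2 shows that from three objectives onwards, no change to the algorithm can close this gap.

## 5 Bounded trade-offs

In our construction, a policy can be Pareto optimal while giving up a whole unit of one objective for an extremely small gain in another. The augmented Chebyshev function excludes such exchanges. Let $\mathcal V^\rho\subseteq\mathcal V^*$ be the set of returns that maximise $g_\rho(\cdot-r)$ over $\mathcal K$ for some referent $r$.

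The next result combines standard rounding, as in [14–16], with the classical density of properly efficient points [11]. We include it to delimit the impossibility.

**Theorem 5.1.** *Fix $d$. Given a normalised MOMDP and rationals $\rho,\tau\in(0,1]$, one can compute a finite set $\mathcal V(\rho,\tau)\subseteq\mathcal K$, together with policies, such that*

1. *every point of $\mathcal V(\rho,\tau)$ is within $\tau$ of $\mathcal V^*$, and*
2. *every point of $\mathcal V^\rho$ is within $\tau$ of $\mathcal V(\rho,\tau)$.*

*The running time is polynomial in the input size, $1/\rho$, $1/\tau$ and $1/(1-\gamma)$. The sets $\mathcal V(1/i,1/i)$ converge to $\mathcal V^*$ in Hausdorff distance.*

*Proof sketch.* Compute a fine net of $\mathcal K$, and retain each point that nearly maximises the scalarising function with itself as referent. Details are in Appendix C. ∎

By Theorem 4.4, there is a MOMDP on which this convergence has no computable rate. The missing ingredient is precisely the ability to decide halting.

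**Corollary 5.2.** *For each rational $\tau\in(0,1/2)$, approximating the Pareto front of normalised three-objective MOMDPs to Hausdorff distance $\tau$ is Turing equivalent to the halting problem.*

## 6 Conclusion

With three objectives, the Pareto front of deterministic policies admits no non-trivial computable approximation in distance. A general guarantee must therefore ask for less, such as approximate dominance, bounded trade-offs or convergence without a stopping rule. Our result is a worst-case statement, and the MOMDPs it uses are very large. We have not settled whether $\tau$-representations are computable with two objectives, or when all transitions are deterministic.

## References

[1] R. Alur and D. Dill. A theory of timed automata. *Theoretical Computer Science*, 1994.

[2] U. Boker, T. Henzinger and J. Otop. The target discounted-sum problem. *LICS*, 2015.

[3] M. Braverman and M. Yampolsky. Non-computable Julia sets. *Journal of the AMS*, 2006.

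[4] K. Chatterjee, R. Majumdar and T. Henzinger. Markov decision processes with multiple objectives. *STACS*, 2006.

[5] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis and C. Wiltsche. On stochastic games with multiple objectives. *MFCS*, 2013.

[6] F. Delgrange, J.-P. Katoen, T. Quatmann and M. Randour. Simple strategies in multi-objective MDPs. *TACAS*, 2020.

[7] L. Doyen. Robust parametric reachability for timed automata. *Information Processing Letters*, 2007.

[8] S. Dube. Undecidable problems in fractal geometry. *Complex Systems*, 1993.

[9] M. Ehrgott and D. Tenfelde-Podehl. Computation of ideal and nadir values and implications for their use in MCDM methods. *European Journal of Operational Research*, 2003.

[10] E. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 2000.

[11] M. Henig. Proper efficiency with respect to cones. *Journal of Optimization Theory and Applications*, 1982.

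[12] Y. Li, P. Ju and N. Shroff. How to find the exact Pareto front for multi-objective MDPs? arXiv:2410.15557, 2024.

[13] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.

[14] L. Mandow, J. L. Pérez de la Cruz and N. Pozas. Multi-objective dynamic programming with limited precision. arXiv:2009.08198, 2020.

[15] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.

[16] J. McMahan. Polynomial-time approximability of constrained reinforcement learning. *ICML*, 2025.

[17] J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. *HSCC*, 2000.

[18] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[19] C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

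[20] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[21] W. Röpke, M. Reymond, P. Mannion, D. M. Roijers, A. Nowé and R. Rădulescu. Divide and conquer: Provably unveiling the Pareto front with multi-objective reinforcement learning. *AAMAS*, 2025. arXiv:2402.07182.

[22] S. Sayın. Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming. *Mathematical Programming*, 2000.

[23] D. J. White. Multi-objective infinite-horizon discounted Markov decision processes. *Journal of Mathematical Analysis and Applications*, 1982.

## A Theoretical results for rotation automata

### A.1 Definitions

Let $k=16$ and $[k]=\{1,\dots,k\}$. A *letter* is an element of $\{0,1\}^k\times\{0,1\}$. It consists of a reported reading for each of $k$ clocks and one input bit.

**Definition A.1.** A *rotation automaton* has a finite state set $Q$, an initial state $q_0$ and two halting states $\mathsf{acc},\mathsf{rej}\neq q_0$. A transition function $\delta$ maps each non-halting state and letter to a state. Each state $q$ has a reset set $Z(q)\subseteq[k]$, with $Z(q_0)=[k]$.

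A *run* is a sequence of letters $a_1,a_2,\dots$ with states $q_t=\delta(q_{t-1},a_t)$. It ends at the first halting state, or is infinite if there is none. The last reset of clock $c$ before time $t$ is
$$r_t(c)=\max\{r<t: c\in Z(q_r)\}.$$

**Definition A.2.** Fix an irrational $\alpha>0$. The *true reading* of $c$ at time $t$ is 1 if the fractional part of $(t-r_t(c))\alpha$ lies in $(0,1/2)$, and 0 if it lies in $(1/2,1)$. A run is *truthful* if all its reported readings are true.

By irrationality, exactly one of the two cases applies. Each infinite sequence of input bits thus determines one truthful run.

We use deterministic two-counter machines whose counters start at zero. Their instructions are increment, decrement of a positive counter, zero test, read an input bit, accept and reject. Such machines effectively simulate Turing machines [18].

### A.2 Simulating counters

**Lemma A.3.** *From a two-counter machine one can compute a rotation automaton whose truthful runs, for every irrational $\alpha>0$, execute that machine. Each instruction takes finitely many steps. A read instruction takes one step and uses that step's input bit. All other input bits are ignored.*

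*Proof.* We describe the behaviour on truthful runs and complete $\delta$ arbitrarily. Work on the circle $\mathbb R/\mathbb Z$. The *head* at time $t$ is $t\alpha$, and a clock last reset at time $r$ has *position* $r\alpha$. At each step, the automaton sees the readings before choosing its resets. The head visits every non-empty open arc infinitely often.

*Stored arcs.* Two clocks at positions $a,b$ with $b-a\in(0,1/2)$ store the open arc $(a,b)$. The head lies in this arc exactly when their readings are 1 and 0, respectively.

For each pair of clocks, the finite control records whether the difference of their positions is 0, lies in $(0,1/2)$ or lies in $(1/2,1)$. Clocks reset together have difference 0. When only one of the two is reset, the current reading of the other gives the new entry. The control can therefore tell whether a clock's position lies in a stored arc. It can also tell whether stored arcs $(a,b)$ and $(a',b')$ intersect, since this means that $a=a'$, $a'\in(a,b)$ or $a\in(a',b')$.

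*Copying an arc.* For a stored arc $I$ and $j\in\{-1,0,1\}$, a spare clock is placed in $I+j\alpha$ as follows.

- For $j=0$, wait until the head is in $I$, and reset the clock.
- For $j=1$, wait until the head is in $I$, and reset the clock one step later.
- For $j=-1$, reset the clock once. At each later step, stop if the head is in $I$, and otherwise reset the clock again.

Doing this successively with two spare clocks gives two distinct points of $I+j\alpha$. In the appropriate order, which the control knows, they store a non-empty arc $\mathrm{Copy}(I,j)\subseteq I+j\alpha$. The arc $I$ remains stored.

*Obtaining short arcs.* One clock stays at position 0. A second is initially placed in $(0,1/2)$, so that the two store an arc $S$. From then on, in parallel with all other work, the second clock is reset whenever the head enters $S$. The arcs $S$ are nested, and by density their lengths tend to zero. The operation $\mathrm{Copy}(S,0)$ still terminates, because $S$ changes only when the head enters it. The result is contained in $S$ as it was when the operation began.

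*Counters.* A counter is a pair of stored arcs $(J,I)$. For the analysis, we associate with it its value $v$ and the largest value $h\ge v$ that it has held. With $I_0=I-v\alpha$, we maintain
$$I_0\subseteq J,\qquad (I_0+i\alpha)\cap J=\emptyset\quad\text{for }1\le i\le h. \tag{1}$$
There are four basic operations.

- *Create:* set $J=\mathrm{Copy}(S,0)$ and $I=\mathrm{Copy}(J,0)$, with $v=h=0$.
- *Test:* by (1), $v=0$ if and only if $I\cap J\ne\emptyset$.
- *Decrement:* if $v>0$, replace $I$ by $\mathrm{Copy}(I,-1)$.
- *Try:* compute $I'=\mathrm{Copy}(I,1)$. If $I'\cap J=\emptyset$, replace $I$ by $I'$, which raises the value by one. Otherwise, discard $I'$ and report failure.

Both updates only shrink $I_0$. A successful Try also checks the one new condition that may be needed, namely $i=v+1$. Hence (1) is preserved.

Try is certain to succeed in two situations. One is $v<h$, by (1). The other is that $J$ is shorter than the distance from $(v+1)\alpha$ to the nearest integer, since then $J+(v+1)\alpha$ is disjoint from $J$ and contains $I'$.

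*Incrementing.* To increment a counter of value $v$, create an auxiliary counter. While the old counter is positive, apply Try to the auxiliary counter and, on success, decrement the old one. When the old counter reaches zero, apply Try to the auxiliary counter once more. If all these calls succeed, the auxiliary counter holds $v+1$ and replaces the old one.

At the first failure, move all transferred units back, using Decrement on the auxiliary counter and Try on the old one. These calls succeed, because the old counter has already held $v$. Then discard the auxiliary counter and start again.

Each attempt is finite. If attempts failed forever, the lengths of the newly created arcs $J$ would tend to zero. Eventually one would be shorter than the distance from each of $\alpha,\dots,(v+1)\alpha$ to the integers, and that attempt would succeed. So the increment terminates.

We use two clocks for $S$, four for each of three counters, and two spares, giving 16 in total. Their current roles and the program location are kept in the finite control. ∎

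## B Theoretical results for the Pareto front

### B.1 Definitions

**Constants.** Let $N=(k+1)2^{k+1}$. Choose a power $n$ of 2 with $n^2\ge\max\{2^{N+1},1/\gamma\}$, and set
$$G=10n^2,\qquad M=2^NG,\qquad \varepsilon=\frac1{2M}.$$
Choose a power $m$ of 3 with $m>M$, and set
$$\lambda=\frac1m,\qquad \kappa=\frac1{n^2},\qquad \alpha=\frac{\log m}{\log n^2}.$$
Then $\lambda,\kappa\le\gamma$, the number $\alpha$ is irrational, and $\lambda=\kappa^\alpha$. Truthfulness always refers to this $\alpha$.

**Digits.** The digit set is $E=\{2^iG:0\le i<N\}$. Label the digits with letters so that each letter labels $k+1$ digits. We write $\delta(q,e)$ for the transition on the label of $e$. Distinct digits differ by a non-zero multiple of $G$. A positive difference $e-e'$ determines $e$, as the binary expansion of $(e-e')/G$ shows. For any finite or infinite digit sequence and any $t$,
$$0\le\sum_{i>t}e_i\lambda^{i-t}\le\frac{M/2}{m-1}<1. \tag{2}$$

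**Conventions.** We first specify rewards as pairs $(x,y)$. The first two objectives will be $y+x$ and $y-x$. Thus $(x',y')$ is at least as good as $(x,y)$ in both exactly when
$$y'-y\ge|x'-x|. \tag{3}$$
It is strictly better in both exactly when (3) is strict.

Each component has its own absorbing sink, with one action and zero reward. An action *ends* if it moves to the sink. It *continues to $s$ with factor $\varphi\le\gamma$* if it moves to $s$ with probability $\varphi/\gamma$ and otherwise to the sink. Its reward is paid in either case. The return from $s$ is therefore weighted by $\varphi$.

**The proposer.** The states are those of the automaton, starting at $q_0$. In a non-halting state $q$, the action $e\in E$ pays $(\lambda e,0)$ and continues to $\delta(q,e)$ with factor $\lambda$. The state $\mathsf{acc}$ pays $(0,0)$ and ends. The state $\mathsf{rej}$ pays $(0,-1)$ and ends.

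A policy amounts to a digit sequence $e_1,e_2,\dots$ whose labels form a run. Its return is
$$x=\sum_t e_t\lambda^t,\qquad y=\begin{cases}-\lambda^T&\text{if the run rejects at time }T,\\0&\text{otherwise.}\end{cases}$$

**Fillers.** A filler for a rational interval $[f_0,f_1]$ is one state with actions $i=0,\dots,m-1$. Action $i$ pays $(-(1-\lambda)f_0-(f_1-f_0)i\lambda,\,0)$ and continues to the same state with factor $\lambda$. By base-$m$ expansion, its returns are exactly the pairs $(-f,0)$ with $f\in[f_0,f_1]$.

**The challenger.** It starts in a copy of the proposer with the terminal rewards exchanged: $\mathsf{acc}$ pays $(0,-1)$ and $\mathsf{rej}$ pays $(0,0)$. Throughout, "time" counts the digits played.

In a non-halting state $q$ of this copy, there is an additional action $\mathrm{arm}(c,\sigma)$ for each $c\in Z(q)$ and $\sigma\in\{+1,-1\}$. It pays nothing and moves, with probability $1/2$ each, to a timer state for $\sigma$ or to an armed state $(q,c,\sigma)$. All rewards in timer, armed and filler states are multiplied by $2/\gamma$. This cancels the probability and discount of the arming step, so we suppress it. After arming at time $r$, each branch then has weight $\lambda^r$. The policy chooses separately on the two branches, and their contributions add.

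In the timer state, *wait* pays nothing and continues to the same state with factor $\kappa$. *Fire* pays $(1,\sigma\varepsilon)$ and ends. The timer's contribution is thus
$$(b,\sigma\varepsilon b),\qquad b\in\{\lambda^r\kappa^i:i\ge0\}\cup\{0\}. \tag{4}$$
We also put $b=0$ for a policy that never arms.

An armed state $(q,c,\sigma)$ with halting $q$ pays the challenger's terminal reward and ends. For non-halting $q$, it has two kinds of action.

- *Play $e$* is available if $c\notin Z(\delta(q,e))$. It pays $(\lambda e,0)$ and continues to $(\delta(q,e),c,\sigma)$ with factor $\lambda$.
- *Challenge $e$* is available for every digit. It pays $(\lambda e,-\sigma\varepsilon\lambda\theta)$ and continues with factor $\lambda$ to a filler for an interval $F$.

To define $\theta$ and $F$, let $(L,U)=(1,n)$ if the label of $e$ reports 0 for clock $c$, and $(L,U)=(n,n^2)$ if it reports 1. Then
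$$(\theta,F)=\begin{cases}(L,\ [0,2U/3])&\text{if }\sigma=+1,\\(U,\ [U/3,U])&\text{if }\sigma=-1.\end{cases}$$

Suppose that a policy plays $e'_1,\dots,e'_{t-1}$ and challenges $e'_t$. The restriction on Play ensures that it armed at time $r_t(c)$. With $\beta=b/\lambda^t$, its return is
$$x'=\sum_{i\le t}e'_i\lambda^i+\lambda^t(\beta-f),\qquad y'=\sigma\varepsilon\lambda^t(\beta-\theta), \tag{5}$$
where the policy can choose any $f\in F$.

### B.2 Supporting lemmas

We first show that the timer recognises false readings.

**Lemma B.1.** *Consider a run, a time $t$ and a clock $c$, with $(L,U)$ determined by the reported reading. Let $\beta_i=\lambda^{r_t(c)-t}\kappa^i$ for $i\ge0$. No $\beta_i$ equals $L$ or $U$. The reported reading is false if and only if some $\beta_i$ lies in $(L,U)$.*

*Proof.* Put $a=(t-r_t(c))\alpha$, which is positive and irrational. Then $\beta_i=n^{2(a-i)}$, which is never $1$, $n$ or $n^2$. Some $\beta_i$ lies in $(1,n)$ exactly when the fractional part of $a$ lies in $(0,1/2)$, that is, when the true reading is 1. Similarly, some $\beta_i$ lies in $(n,n^2)$ exactly when the true reading is 0. ∎

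**Lemma B.2.** *Suppose a proposer policy has return $(x,y)$ and its run is untruthful or rejecting. Then some challenger policy has return $(x,y')$ with $y'>y$.*

*Proof.* If the run rejects, play the same digits without arming. This gives $y'=0>y$.

Otherwise, let the reading of $c$ at time $t$ be false. Play the same digits, arm for $c$ at time $r_t(c)$, and challenge $e_t$. By Lemma B.1, the timer can be fired so that $\beta\in(L,U)$. Choose $\sigma=+1$ if $\beta\le U/2$, and $\sigma=-1$ otherwise.

Let $z=\sum_{i>t}e_i\lambda^{i-t}\in[0,1)$ and $f=\beta-z$. If $\sigma=+1$, then $0<f\le U/2$, since $\beta>L\ge1$. If $\sigma=-1$, then $U/3\le U/2-1<f<U$, since $U\ge6$. In both cases $f\in F$. Equation (5) gives $x'=x$ and $y'>0\ge y$. ∎

The converse has to exclude every challenger policy, including those that follow a different run.

**Lemma B.3.** *Every truthful accepting run is described by a proposer policy with return $(x,0)$ such that every challenger return $(x',y')$ satisfies $y'<|x'-x|$.*

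*Proof.* Let the run have length $T$ and states $q_0,\dots,q_T$.

*Choosing the digits.* Call a digit $e$ *unsafe at time $j\le T$* if there are a clock $c$, an integer $i\ge0$ and a digit $e'\neq e$ with
$$\bigl|\lambda^{r_j(c)-j}\kappa^i-(e-e')\bigr|<G/2. \tag{6}$$

Fix $j$ and $c$. The number $\lambda^{r_j(c)-j}\kappa^i$ is positive, so (6) forces $e-e'\ge G$ and places that number in $(G/2,M)$. The endpoints of this open interval have ratio $2^{N+1}\le1/\kappa$, so at most one $i$ is possible. For this $i$, inequality (6) determines the multiple $e-e'$ of $G$, and hence determines $e$.

Each clock therefore makes at most one digit unsafe at time $j$. As $k+1$ digits carry the required letter, we can choose a safe one, $e_j$. Let $x=\sum_{j\le T}e_j\lambda^j$.

Suppose now that a challenger policy satisfies
$$y'\ge|x'-x|. \tag{7}$$
Let $e'_1,e'_2,\dots$ be its digits, including a challenged digit if there is one, and let $b$ be as in (4). Since $q_T$ is the first halting state of the run, the following cases are exhaustive.

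*Case 1: it plays $e_1,\dots,e_T$ without challenging.* It reaches $\mathsf{acc}$. Hence $x'-x=b$ and $y'\le\varepsilon b-\lambda^T<b$, contradicting (7).

*Case 2: it plays $e_1,\dots,e_{t-1}$ and challenges $e_t$, for some $t\le T$.* With $z=\sum_{i>t}e_i\lambda^{i-t}\in[0,1)$, equations (5) and (7) give
$$\sigma\varepsilon(\beta-\theta)\ge|\beta-f-z|.$$
If $\sigma=+1$, then $\beta\ge L$ and
$$(1-\varepsilon)\beta\le f+z<2U/3+1<(1-\varepsilon)U,$$
where we used $U\ge6$ and $\varepsilon U<1$. If $\sigma=-1$, then $\beta\le U$ and
$$\beta\ge f-\varepsilon U\ge(1/3-\varepsilon)U>U/n=L.$$
Either way, $\beta\in[L,U]$. In particular $b>0$, so $\beta$ is one of the numbers $\beta_i$ in Lemma B.1. That lemma makes the challenged reading false, contradicting truthfulness.

*Case 3: there is a first time $j\le T$ with $e'_j\ne e_j$.* Any challenge occurs at time $j$ or later. Put $\beta=b/\lambda^j$. By (2), and because filler values are at most $n^2$,
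$$\frac{x'-x}{\lambda^j}=\beta-(e_j-e'_j)+w,\qquad |w|\le n^2+1.$$
Terminal rewards are non-positive and $\theta\le n^2$, so
$$y'/\lambda^j\le\varepsilon\beta+\varepsilon n^2\le\varepsilon\beta+1.$$
Combining these bounds with (7) gives
$$|\beta-(e_j-e'_j)|\le\varepsilon\beta+n^2+2.$$
It follows that $\beta/2\le(1-\varepsilon)\beta\le M/2+n^2+2\le M$, and so $\varepsilon\beta\le1$. Therefore
$$|\beta-(e_j-e'_j)|\le n^2+3<G/2. \tag{8}$$

Since $|e_j-e'_j|\ge G$ and $\beta\ge0$, this implies $\beta>G/2>1$. By (4), the policy armed at some time $r<j$, for some clock $c$, and $\beta=\lambda^{r-j}\kappa^i$ for some $i\ge0$.

Before time $j$, the challenger followed the given run. Hence $c\in Z(q_r)$, and the restriction on Play excludes resets of $c$ at times $r+1,\dots,j-1$. Thus $r=r_j(c)$. Now (8) says that $e_j$ is unsafe at time $j$, contrary to its choice. ∎

### B.3 Proof of Proposition 4.1

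Add an initial state with two actions, both paying $(0,0)$, which lead to the proposer and the challenger, respectively. Take $y+x$ and $y-x$ as the first two rewards. The third reward is $1-\gamma$ on the action entering the challenger and on every action within it, including at its sink. It is zero elsewhere.

Let $R>0$ be a rational bound on the absolute values of the first two rewards. Apply $z\mapsto(1-\gamma)(z+R)/(2R)$ to them everywhere, including at the sinks. The MOMDP is now normalised. A component return $(x,y)$ becomes
$$\bigl(\tfrac12+\omega(y+x),\ \tfrac12+\omega(y-x),\ \chi\bigr),\qquad \omega=\frac{\gamma(1-\gamma)}{2R}, \tag{9}$$
where $\chi=0$ for the proposer and $\chi=1$ for the challenger.

For part 1, the policy from Lemma B.2 is strictly better in all three objectives.

For part 2, the challenger plays the same infinite sequence without arming. It ties in the first two objectives and is better in the third.

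For part 3, take the policy from Lemma B.3. By (3), no challenger policy dominates it. Any proposer return $(x',y')$ has $y'\le0$, so $y'\ge|x'-x|$ forces $(x',y')=(x,0)$. No proposer policy dominates it either. ∎

### B.4 Proof of Theorem 4.2 and Corollary 4.3

Let $A$ be the set of indices $p$ such that the $p$-th Turing machine accepts input $p$, and let $B$ be the set of indices for which it rejects. No decidable set contains $A$ and is disjoint from $B$ [20]. Indeed, a machine that rejects the members of such a set and accepts all other inputs gives a contradiction on its own index.

From $p$, compute a two-counter machine $C_p$ without read instructions that accepts if $p\in A$ and rejects if $p\in B$. Apply Lemma A.3 and Proposition 4.1.

If $p\in A$, there is a truthful accepting run, so some point of $\mathcal V^*$ has third coordinate 0. Every $\tau$-representation then contains a point with third coordinate at most $\tau<1/2$. The third coordinate of the nadir is 0.

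If $p\in B$, every run is untruthful or rejecting, so all points of $\mathcal V^w$ have third coordinate 1. Every point of a $\tau$-representation then has third coordinate at least $1-\tau>1/2$. The third coordinate of the nadir is 1.

Either algorithm in Theorem 4.2 would therefore give a decidable set separating $A$ from $B$.

For Corollary 4.3, delete the third objective. The proofs of parts 1 and 3 of Proposition 4.1 remain valid. The action entering the proposer thus begins a Pareto optimal policy if $p\in A$, and does not if $p\in B$. ∎

**Remark B.4.** Theorem 4.2 extends in three ways.

- *Finite memory.* The policy in Lemma B.3 has finite memory. A strictly dominating policy remains strictly dominating if it switches to a stationary policy sufficiently late. Both cases of the proof therefore hold within the finite-memory class.
- *Markov policies.* Under a deterministic policy in our MOMDP, at most one history of each length reaches any given non-sink state. Policies that depend only on the state and step number therefore have the same set $\mathcal K$.
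- *Randomised algorithms.* Suppose an algorithm halts almost surely and is correct with probability at least $2/3$. By enumerating its coin tosses, we can compute to within $1/10$ the probability that its output contains a point with third coordinate below $1/2$. Comparing this estimate with $1/2$ separates $A$ from $B$.

### B.5 Proof of Theorem 4.4

Take one two-counter machine that reads a word $1^p0$ and then behaves as $C_p$. Apply Lemma A.3 and Proposition 4.1 to obtain one MOMDP. Suppose its $\tau$-representations were computable from $\tau$.

Given $p$, let $T$ be the time at which a truthful run finishes reading $1^p0$. This time depends only on $p$, since other input bits are ignored. It is computable, because true readings are found by comparing integer powers of $m$ and $n$.

Compute the finite set $D_p$ of digit words of length $T$ that describe such a truthful prefix, and let
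$$X_p=\Bigl\{\sum_{t\le T}e_t\lambda^t : e_1\cdots e_T\in D_p\Bigr\}.$$
By (2), a proposer policy that begins with a word in $D_p$ has $x$ within $\lambda^T$ of $X_p$. Any other proposer policy differs from each word of $D_p$ at some time $j\le T$, since no proper prefix of such a word reaches a halting state. Applying (2) at the first difference shows that its $x$ is at distance at least $(G-1)\lambda^T>3\lambda^T$ from $X_p$.

By (9), the map $\xi(v)=(v_1-v_2)/(2\omega)$ recovers $x$. It is $(1/\omega)$-Lipschitz. Compute a $\tau$-representation for $\tau=\min\{1/4,\omega\lambda^T\}$, and test whether it contains a point $v$ with
$$v_3<1/2\qquad\text{and}\qquad \operatorname{dist}(\xi(v),X_p)\le2\lambda^T.$$

If $p\in A$, the test succeeds by part 3 of Proposition 4.1.

If the test succeeds, some weakly Pareto optimal proposer policy has $x$ within $3\lambda^T$ of $X_p$. It therefore begins with a word in $D_p$. For $p\in B$, its run would be untruthful or rejecting, contradicting part 1.

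The test thus separates $A$ from $B$, which is impossible. ∎

## C Theoretical results for bounded trade-offs

### C.1 Supporting lemma

**Lemma C.1.** *Fix $d$. Given a normalised MOMDP and a rational $\Delta\in(0,1]$, one can compute a finite $D\subseteq\mathcal K$, with policies, such that every point of $\mathcal K$ is within $\Delta$ of $D$. The time is polynomial in the input size, $1/\Delta$ and $1/(1-\gamma)$.*

*Proof.* Let $\mathcal S$, $P$ and $\mathcal R$ be the state set, transition function and reward function. Put $\eta=\Delta(1-\gamma)/(2|\mathcal S|)$. Let $D_0(s)$ contain only the return from $s$ of a fixed stationary deterministic policy.

To compute $D_h(s)$, treat each action $a$ as follows. Start with $\{0\}$. For each successor $s'$ in turn, take the Minkowski sum with
$$P(s'\mid s,a)\bigl(\mathcal R(s,a,s')+\gamma D_{h-1}(s')\bigr),$$
and retain one vector in each occupied cell of a grid of width $\eta$. Let $D_h(s)$ be the union of the resulting sets over $a$.

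Every vector in $D_h(s)$ is the exact return of a deterministic policy, recorded by back-pointers. Let $\zeta_h$ be the largest distance, over all $s$, from a return achievable at $s$ to $D_h(s)$. Then $\zeta_0\le1$ and $\zeta_h\le\gamma\zeta_{h-1}+|\mathcal S|\eta$. Thus $\zeta_H\le\Delta$ for $H=\lceil\ln(2/\Delta)/(1-\gamma)\rceil$. Output $D_H$ at the initial state.

Each trimmed set has at most $(1/\eta+1)^d$ elements. The vectors at each level share a denominator whose length is polynomial in $H$ and the input size. This gives the running time. ∎

### C.2 Proof of Theorem 5.1

The function $g_\rho$ is superadditive and Lipschitz with constant $C=d+1$. Apply Lemma C.1 with $\Delta=\rho\tau/(2C)$, and set
$$\mathcal V(\rho,\tau)=\{v\in D: g_\rho(u-v)\le C\Delta\text{ for all }u\in D\}.$$

For part 1, let $v$ be retained and choose $u^*\in\mathcal V^*$ with $u^*\succeq v$. Approximating $u^*$ by a point of $D$ gives
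$$\rho\|u^*-v\|_\infty\le g_\rho(u^*-v)\le2C\Delta=\rho\tau.$$

For part 2, let $v^*$ maximise $g_\rho(\cdot-r)$. For every $u\in\mathcal K$, superadditivity gives
$$g_\rho(u-v^*)\le g_\rho(u-r)-g_\rho(v^*-r)\le0.$$
Any point of $D$ within $\Delta\le\tau$ of $v^*$ is therefore retained.

For convergence, fix $u\in\mathcal V^*$ and let $v_\rho$ maximise $g_\rho(\cdot-u)$. Then $g_\rho(v_\rho-u)\ge0$, so every coordinate of $v_\rho-u$ is at least $-\rho d$. As $\rho\to0$, every limit point $v$ of $v_\rho$ lies in $\mathcal K$ and satisfies $v\succeq u$. Hence it equals $u$.

Thus $\operatorname{dist}(u,\mathcal V^\rho)\to0$ for each $u\in\mathcal V^*$. These functions of $u$ are 1-Lipschitz and $\mathcal V^*$ is totally bounded, so the convergence is uniform. Together with parts 1 and 2, this proves Hausdorff convergence. ∎

### C.3 Proof of Corollary 5.2

Given a Turing machine, construct a two-counter machine without read instructions that accepts if the Turing machine halts and otherwise runs forever. By the three parts of Proposition 4.1, the resulting front contains a point with third coordinate 0 exactly when the machine halts. Any Hausdorff approximation with error below $1/2$ decides this.

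Conversely, let $W_i=\mathcal V(1/i,\tau/2)$. The union of these sets is totally bounded. Hence there is an $\ell$ such that every point of every $W_i$ is within $\tau/2$ of $W=W_1\cup\dots\cup W_\ell$. For a given $\ell$, a violation of this property can be found by enumeration. A halting oracle therefore lets us find a valid $\ell$.

Every point of $W$ is within $\tau/2$ of $\mathcal V^*$. For every $u\in\mathcal V^*$ and every $i$,
$$\operatorname{dist}(u,W)\le\operatorname{dist}(u,\mathcal V^{1/i})+\tau/2+\tau/2.$$
Letting $i\to\infty$ shows that $W$ is within Hausdorff distance $\tau$ of $\mathcal V^*$. ∎
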